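\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Cin}{\mathrm{in}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\nul}{\mathrm{null}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}

\title{Mixed-integer reduction of water networks with control inputs:\\ a counterexample and a short corrected proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The control-input model of Aussel, Cao Van and Salas describes water reuse in an Eco-Industrial Park as a game between a designer and several enterprises. Their main theorem states that every solution of a certain mixed-integer linear program is an equilibrium on a suitable network. We show that this statement is false. It fails for a park of three enterprises, even if no enterprise may request more water than its suppliers have. We then prove it in two corrected forms. In the first, the program is unchanged and the designer may limit the flux on each connection. In the second, the game is unchanged and linear constraints with binary variables are added to the program. Both forms follow from a one-line formula for the costs and a knapsack exchange argument, and both recover the convergence and exactness results attached to the original theorem.
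\end{abstract}

\textbf{Keywords} Single-Leader-Multi-Follower game; water reuse; continuous knapsack; mixed-integer reformulation

\textbf{Mathematics Subject Classification (2020)} 90C11; 91A65; 90C90

\section{Introduction}

In an Eco-Industrial Park (EIP), the wastewater of one enterprise can replace part of the fresh water of another. A good design must reduce total consumption, and it must also be one that the enterprises are willing to follow. Multi-objective optimization, surveyed in \cite{Boix}, looks for a compromise between their interests. Non-cooperative game theory asks instead that no enterprise gain by departing from the design on its own.

The second approach leads to Single-Leader-Multi-Follower (SLMF) games, applied to water networks by Ramos et al.\ \cite{Ramos}. In the blind-input model of Salas et al.\ \cite{Blind}, enterprises choose their outlet fluxes. In the control-input model of Aussel, Cao Van and Salas \cite{ACS}, they choose their inlet fluxes. For reformulations of general SLMF games, see \cite{ASS}.

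The authors of \cite{ACS} replace the designer's problem by mixed-integer linear programs $\A_\eps$, $\eps>0$. Their main theorem \cite[Theorem 4]{ACS} states that each solution of $\A_\eps$ is feasible for the designer. From it they deduce that the optimal values converge to that of the designer \cite[Theorem 5]{ACS}, together with a criterion for exactness \cite[Corollary 6]{ACS}. We refer throughout to the arXiv text of April 2022, and have not examined any later version.

\textbf{These three statements are false as written, so they cannot be proved at full strength.} The proof in \cite{ACS} takes a profitable deviation and claims that it gives another feasible point of $\A_\eps$. However, only the constraints of the deviating enterprise are examined, and those of its suppliers can fail. Proposition~\ref{prop:counter} gives an example with the prices used in \cite{ACS}.

In this work we recover all three statements in each of two ways.
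\begin{enumerate}
\item They hold for the programs $\A_\eps$ themselves if the designer may also set the capacities of the connections.
\item They hold for the game of \cite{ACS} itself if $\A_\eps$ is replaced by an explicit tightening $\B_\eps$. In this case every \emph{feasible} point is an equilibrium, and the designer's problem always has a solution.
\end{enumerate}
We also treat the natural variant in which requests are limited by the available supply.

The proofs are short because, once fresh water and discharge are eliminated, an enterprise that receives water simply wants as much of it as possible. This is a continuous knapsack problem, whose optimality rule goes back to Dantzig \cite{Dantzig}. The model, the threshold $\theta_i$, condition (a) of Lemma~\ref{lem:best} and its encoding in Lemma~\ref{lem:code} come from \cite{ACS}; we reprove what we use. Encoding optimality conditions with binary variables is a classical device \cite{FM}.

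Section~\ref{sec:model} recalls the model. Section~\ref{sec:red} proves the corrected reduction. Section~\ref{sec:num} gives the counterexample and revisits the case study of \cite{ACS}, and Section~\ref{sec:end} concludes.

\section{Control-Input model for water exchange networks}\label{sec:model}

\subsection{Problem statement}

Let $I=\{1,\dots,n\}$ be the set of enterprises. Enterprise $i$ produces a pollutant load $M_i>0$, accepts inlet concentrations up to $C_{i,\Cin}\ge0$, and releases water at concentration $C_i>C_{i,\Cin}$ (written $C_{i,\mathrm{out}}$ in \cite{ACS}). The unit prices of fresh water, discharge and transport are $c$, $\beta$ and $\gamma$, with $c>\gamma\ge0$ and $\beta\ge0$. The time horizon multiplies all costs by the same constant, so we set it to $1$. Put
\[
a_i=\frac{M_i}{C_i},\qquad b_i=\frac{M_i}{C_i-C_{i,\Cin}},\qquad \theta_i=\frac{c+\beta}{c-\gamma}\,(b_i-a_i).
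\]
The model uses a sufficiently large constant $K$, and we fix $K>\max_i\max\{b_i,\theta_i\}$. The value $(n-1)\sum_i a_i$ suggested in \cite{ACS} does not always meet this bound, but it does in our counterexample.

For $k\ne i$, let $F_{k,i}$ be the flux from $k$ to $i$, and let $F_i=(F_{k,i})_{k\neq i}$. The water received by $i$, the water it sends to other enterprises, and the pollutant it receives are
\[
u_i=\sum_{k\in I\setminus\{i\}}F_{k,i},\qquad v_i=\sum_{j\in I\setminus\{i\}}F_{i,j},\qquad L_i=\sum_{k\in I\setminus\{i\}}C_kF_{k,i}.
\]
Enterprise $i$ is \emph{active} if $u_i>0$.

\subsection{Enterprises' problem}

The balance equations \cite[(2.3) and (2.8)]{ACS} say that the total flux through enterprise $i$ is
\begin{equation}\label{eq:w}
w_i=a_i\ \text{ if }u_i=0,\qquad w_i=b_i\ \text{ if }u_i>0.
\end{equation}
Its fresh water $z_i$ and its discharge $F_{i,0}$ are then determined, and its physical constraints are
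\begin{equation}\label{eq:phys}
F_i\ge0,\qquad z_i:=w_i-u_i\ge0,\qquad F_{i,0}:=w_i-v_i\ge0,\qquad L_i\le C_{i,\Cin}w_i.
\end{equation}
Its cost is $cz_i+\gamma(u_i+v_i)+\beta F_{i,0}$, that is,
\begin{equation}\label{eq:cost}
\Cost_i=(c+\beta)w_i-(c-\gamma)u_i-(\beta-\gamma)v_i.
\end{equation}
Given the choices of the others, which fix $v_i$, enterprise $i$ chooses $F_i$ to minimize \eqref{eq:cost}. It is subject to its own constraints \eqref{eq:w}--\eqref{eq:phys} and to bounds $F_{k,i}\le U_{k,i}$.

The bounds depend on the network $E$, a set of ordered pairs of distinct enterprises. (Connections to the sink are always present, and we omit them.) We set $U_{k,i}=0$ for $(k,i)\notin E$. For $(k,i)\in E$ we consider three rules.
\begin{itemize}
\item \emph{Original model:} $U_{k,i}=+\infty$. This is exactly problem (2.10) of \cite{ACS}.
\item \emph{Supply-limited model:} $U_{k,i}=w_k-\sum_{j\in I\setminus\{i,k\}}F_{k,j}$, the water of $k$ that the others do not take. This does not depend on $F_i$, and it equals $F_{k,i}+F_{k,0}$.
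\item \emph{Capacitated model:} $U_{k,i}\ge0$ is chosen by the designer as part of the network.
\end{itemize}
The flux $F$ is an \emph{equilibrium} if every $F_i$ solves the problem of enterprise $i$.

\subsection{Designer's problem}

The designer excludes enterprise $i$ by setting a binary variable $y_{i,\nul}$ to $1$. Each participant is promised at most a fraction $\alpha\in(0,1)$ of its stand-alone cost $(c+\beta)a_i$. Thus, for all $i$,
\begin{equation}\label{eq:contract}
u_i,\,v_i\le K(1-y_{i,\nul}),\qquad \Cost_i\le(c+\beta)a_i\bigl(\alpha+(1-\alpha)y_{i,\nul}\bigr).
\end{equation}
We call $(y_\nul,F)$ \emph{admissible} if \eqref{eq:w}, \eqref{eq:phys} and \eqref{eq:contract} hold for all $i$. We call it \emph{implementable} if, in addition, $F$ is an equilibrium on some network that joins only participants.

The designer's problem \cite[(2.20)]{ACS} is to minimize $\sum_iF_{i,0}=\sum_iz_i$ over the implementable pairs. We denote its optimal value by $Z$. The problem is feasible, since all enterprises may be excluded.

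We will often use the network $E(F)=\{(k,i):F_{k,i}>0\}$. For an admissible pair it joins only participants. On this network an inactive enterprise has $F_i=0$ as its only choice, so only active enterprises can deviate.

\section{Mixed-Integer programming reduction}\label{sec:red}

We first solve the problem of one enterprise, and then write the answer as linear constraints.

\subsection{Characterization of active agents}

\begin{lemma}[Best response lemma]\label{lem:best}
In any of the three models, let $F_i$ be feasible for enterprise $i$, with $u_i>0$. Then $F_i$ is optimal if and only if both of the following hold:
\begin{itemize}
\item[(a)] $v_i>a_i$ or $u_i\ge\theta_i$;
\item[(b)] whenever $z_i>0$ and $F_{k,i}<U_{k,i}$, we have $L_i=C_{i,\Cin}b_i$ and $C_k\ge m_i:=\max\{C_l:F_{l,i}>0\}$.
\end{itemize}
Under (a), every profitable deviation strictly increases $u_i$.
\end{lemma}

\begin{proof}
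The deviation $F_i'=0$ is feasible exactly when $v_i\le a_i$, and by \eqref{eq:cost} it changes the cost by $(c-\gamma)(u_i-\theta_i)$. So (a) says that it is infeasible or unprofitable.

A deviation $F_i'\neq0$ with $0\le F'_{k,i}\le U_{k,i}$ for all $k$ is feasible exactly when $u_i'\le b_i$ and $L_i'\le C_{i,\Cin}b_i$. It changes the cost by $(c-\gamma)(u_i-u_i')$. It remains to show that (b) holds exactly when no feasible deviation has $u_i'>u_i$.

Suppose (b) fails at $k$, so that $u_i<b_i$ and $F_{k,i}<U_{k,i}$. If $L_i<C_{i,\Cin}b_i$, add $\delta$ to $F_{k,i}$. Otherwise some $l$ has $F_{l,i}>0$ and $C_l>C_k$; add $\delta/C_k$ to $F_{k,i}$ and subtract $\delta/C_l$ from $F_{l,i}$, which preserves $L_i$. For small $\delta>0$ the change is feasible and increases $u_i$.

Suppose (b) holds and a feasible deviation has $u_i'>u_i$. Then $z_i>0$ and some flux increases, so $L_i=C_{i,\Cin}b_i$. Every flux that increases has $C_k\ge m_i$, and every flux that decreases has $C_k\le m_i$. Hence
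\[
L_i'-L_i=\sum_kC_k(F_{k,i}'-F_{k,i})\ge m_i(u_i'-u_i)>0,
\]
which contradicts $L_i'\le C_{i,\Cin}b_i$.
\end{proof}

\subsection{Construction of the auxiliary problems}

The program $\A_\eps$ of \cite{ACS} has the variables $F$ and $y=(y_\nul,y_\act,y_\pos)\in\{0,1\}^{3n}$. It minimizes $\sum_iz_i$ subject, for all $i$, to \eqref{eq:phys}, \eqref{eq:contract} and
\begin{align}
&w_i:=a_i+(b_i-a_i)y_{i,\act}, && u_i\le Ky_{i,\act},\label{eq:act}\\
&v_i\ge a_i+\eps-Ky_{i,\pos}, && u_i\ge\theta_iy_{i,\pos}-K(1-y_{i,\act}).\label{eq:pos}
\end{align}
Here \eqref{eq:act} replaces \eqref{eq:w} in the definitions of $z_i$, $F_{i,0}$ and $\Cost_i$. At points where \eqref{eq:w} also holds, these quantities and the objective agree with those of Section~\ref{sec:model}. The next lemma shows that $\A_\eps$ encodes condition (a).

\begin{lemma}\label{lem:code}
If $(y,F)$ is feasible for $\A_\eps$ and satisfies \eqref{eq:w}, then $(y_\nul,F)$ is admissible and every active enterprise satisfies (a). Conversely, in each model, every implementable pair extends to a point that satisfies \eqref{eq:w} and is feasible for $\A_\eps$ for all small $\eps>0$.
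\end{lemma}

\begin{proof}
Admissibility holds by definition. If $u_i>0$, then $y_{i,\act}=1$, so \eqref{eq:pos} gives $v_i>a_i$ when $y_{i,\pos}=0$ and $u_i\ge\theta_i$ when $y_{i,\pos}=1$.

For the converse, set $y_{i,\act}=1$ exactly when $u_i>0$, and $y_{i,\pos}=0$ exactly when $v_i>a_i$. Then \eqref{eq:act} holds and agrees with \eqref{eq:w}. The first inequality of \eqref{eq:pos} holds for small $\eps$, since $K>a_i$. The second follows from Lemma~\ref{lem:best}(a) if $i$ is active, and from $K>\theta_i$ otherwise.
\end{proof}

Condition (b) is absent from $\A_\eps$. To include it, we introduce binary variables $e_{k,i}$, $s_i$ and $r_k$, which allow $F_{k,i}$, $z_i$ and $F_{k,0}$ to be positive. The program $\B_\eps$ is $\A_\eps$ with the following additional constraints, for all $i\in I$ and $k,l\in I\setminus\{i\}$:
\begin{align}
&u_i\ge\eps y_{i,\act},\qquad F_{k,i}\le Ke_{k,i},\qquad z_i\le Ks_i,\qquad F_{k,0}\le Kr_k,\label{eq:B1}\\
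&L_i\ge C_{i,\Cin}b_i\,(s_i+r_k+e_{k,i}-2),\label{eq:B2}\\
&s_i+r_k+e_{k,i}+e_{l,i}\le3\qquad\text{whenever }C_k<C_l.\label{eq:B3}
\end{align}
For the original model we fix $r_k=1$ for all $k$. For the supply-limited model the $r_k$ remain variables. In both cases $\B_\eps$ is a mixed-integer linear program with $O(n^2)$ variables and $O(n^3)$ constraints.

\subsection{Approximated solutions and main results}

We begin with the form of the main theorem that keeps the program $\A_\eps$.

\begin{thm}\label{thm:A}
Let $\eps>0$ and let $(y,F)$ solve $\A_\eps$. Then \eqref{eq:w} holds, and $(y_\nul,F)$ is implementable in the capacitated model.
\end{thm}

\begin{proof}
Once \eqref{eq:w} is known, take the network $E(F)$ with capacities $U=F$. Lemma~\ref{lem:code} gives admissibility and (a), while (b) is vacuous. By Lemma~\ref{lem:best}, $F$ is an equilibrium.

Suppose then that \eqref{eq:w} fails at $i$. This means that $y_{i,\act}=1$, $u_i=0$ and $b_i>a_i$; in particular $C_{i,\Cin}>0$. By \eqref{eq:cost} and \eqref{eq:contract},
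\[
(\beta-\gamma)v_i\ge(c+\beta)(b_i-a_i)>0.
\]
Hence $\beta>\gamma$, $v_i>0$, and $i$ is a participant. The other participants receive $v_i$ from $i$ and return nothing, so their total discharge is at least $v_i$. Choose one of them, $k$, with $F_{k,0}>0$.

Keep $y$ fixed and raise $F_{k,i}$ by a small $\delta>0$. This preserves \eqref{eq:phys}, because $z_i$, $F_{k,0}$ and $C_{i,\Cin}b_i-L_i$ are positive. The costs of $i$ and $k$ decrease, while $u_i$ and $v_k$ increase and stay below $K$. So \eqref{eq:contract}, \eqref{eq:act} and \eqref{eq:pos} are preserved too. The objective drops by $\delta$, contradicting optimality.
\end{proof}

\textbf{Remark.} The following part of the argument in \cite{ACS} remains valid in the original model. Let $(y,F)$ solve $\A_\eps$. By Theorem~\ref{thm:A} and the two lemmas, a profitable deviation of $i$ on $E(F)$ increases $u_i$. With $y$ fixed, it therefore preserves the constraints of $\A_\eps$ indexed by $i$ and lowers $\sum_kz_k$. By optimality, it must violate a constraint indexed by another enterprise. So $F$ would be an equilibrium if each enterprise had to respect all the constraints of $\A_\eps$, including the others' contracts and the inequalities involving $\eps$. This is the usual argument for potential games with shared constraints \cite{MS,KS}. The game of \cite{ACS} imposes no such obligation.

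The second form of the main theorem keeps the game, and its proof makes no use of optimality.

\begin{thm}\label{thm:B}
In the original model and in the supply-limited model, a pair $(y_\nul,F)$ is implementable if and only if it extends to a feasible point of $\B_\eps$ for some $\eps>0$. The objective values agree.
\end{thm}

\begin{proof}
Take a feasible point of $\B_\eps$. The inequalities $\eps y_{i,\act}\le u_i\le Ky_{i,\act}$ give \eqref{eq:w}. So the objective values agree, and Lemma~\ref{lem:code} gives admissibility and (a). On the network $E(F)$, suppose that $z_i>0$ and $F_{k,i}<U_{k,i}$. Then $F_{k,i}>0$, and in the supply-limited model also $F_{k,0}>0$. Thus $s_i=r_k=e_{k,i}=1$. Now \eqref{eq:B2} and \eqref{eq:phys} give $L_i=C_{i,\Cin}b_i$, and \eqref{eq:B3} gives $F_{l,i}=0$ whenever $C_l>C_k$. This is (b), so $F$ is an equilibrium.

Conversely, take an implementable pair and choose $y$ as in the proof of Lemma~\ref{lem:code}. Let $e_{k,i}$, $s_i$ and, in the supply-limited model, $r_k$ be the indicators of $F_{k,i}>0$, $z_i>0$ and $F_{k,0}>0$. Then \eqref{eq:B1} holds for small $\eps$. Constraints \eqref{eq:B2} and \eqref{eq:B3} are automatic unless $s_i=r_k=e_{k,i}=1$. In that case $i$ is active, $z_i>0$ and $F_{k,i}<U_{k,i}$, so they follow from (b).
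\end{proof}

We now recover the convergence and exactness statements. Let $\X$ stand for $\A$ or $\B$, and let $\X_0$ be the problem of minimizing $\sum_iz_i$ over the union of the feasible sets of $\X_\eps$, $\eps>0$. For $\X=\A$ this is the problem $\A_0$ of \cite{ACS}. We write $\val$ for the optimal value, taken to be $+\infty$ for an infeasible problem.

\begin{cor}\label{cor:conv}
Let $\X=\A$ in the capacitated model, and $\X=\B$ in the other two.
\begin{enumerate}
\item The function $\eps\mapsto\val(\X_\eps)$ is non-decreasing, and $\lim_{\eps\to0}\val(\X_\eps)=\val(\X_0)=Z$.
\item The designer's problem has a solution if and only if $\val(\X_\eps)$ is constant on some interval $(0,\eps^*]$. Every solution of $\X_{\eps^*}$ then solves $\X_0$ and gives a solution of the designer's problem.
\item In the original model, the designer's problem always has a solution.
\end{enumerate}
\end{cor}

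\begin{proof}
The feasible sets of $\X_\eps$ are compact and grow as $\eps$ decreases. This gives monotonicity and convergence to $\val(\X_0)$. Solutions of $\X_\eps$ are implementable by Theorems~\ref{thm:A} and~\ref{thm:B}, so $Z\le\val(\X_\eps)$. By Lemma~\ref{lem:code} and Theorem~\ref{thm:B}, an implementable pair of value $V$ gives $\val(\X_\eps)\le V$ for all small $\eps$. Hence the limit is $Z$, and it is reached for small $\eps$ if $Z$ is attained. Conversely, if $\val(\X_\eps)$ is constant on $(0,\eps^*]$, the constant is $Z$. Then $\X_{\eps^*}$ has solutions, and each is implementable with value $Z$.

In the original model, let $i$ be active with $z_i>0$ at an equilibrium. By (b), all its suppliers have the same concentration $C_k$, and $C_ku_i=C_{i,\Cin}b_i$. So at any equilibrium,
\[
z_i\in\{0,a_i\}\cup\{b_i(1-C_{i,\Cin}/C_k):k\in I\}\qquad\text{for all }i.
\]
The designer's objective thus takes finitely many values, and its minimum is attained.
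\end{proof}

\section{Numerical examples}\label{sec:num}

\subsection{A counterexample to the uncorrected reduction}

We use the parameters of \cite[Section 4]{ACS}: $c=0.13$, $\beta=0.22$, $\gamma=0.01$ and $\alpha=0.95$. The park has three enterprises.
\begin{center}
\begin{tabular}{|c|c|c|c||c|c|c|}
\hline
Enterprise $i$ & $C_{i,\Cin}$ (ppm) & $C_i$ (ppm) & $M_i$ (g/h) & $a_i$ & $b_i$ & $\theta_i$\\
\hline\hline
1 & 0 & 100 & 2000 & 20 & 20 & 0\\ \hline
2 & 100 & 200 & 400 & 2 & 4 & $35/6$\\ \hline
3 & 110 & 1100 & 9900 & 9 & 10 & $35/12$\\ \hline
\end{tabular}
\end{center}
We take $K=62$, the value given by \cite[(2.18)]{ACS}. In cents, $\Cost_i=35w_i-12u_i-21v_i$, and the three contracts bound the costs by $665$, $66.5$ and $299.25$.

\begin{prop}\label{prop:counter}
For this park, in both the original and the supply-limited model, and for every $\eps\in(0,1)$:
\begin{enumerate}
\item $\A_\eps$ has solutions, and none of them is an equilibrium on any network;
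\item $\val(\A_\eps)=21+\eps$ and $\val(\A_0)=21$, whereas the designer's problem has a solution and $Z=22$.
\end{enumerate}
Consequently, Theorem 4, Theorem 5 and Corollary 6 of \cite{ACS} all fail.
\end{prop}

\begin{proof}
For $t\in(0,1)$, let $F^t$ be the flux whose nonzero entries are
\[
F_{1,2}=4,\qquad F_{1,3}=7-2t,\qquad F_{2,3}=2+t.
\]
It has fresh water $z=(20,\,0,\,1+t)$, discharges $(9+2t,\,2-t,\,10)$, inlet loads $L=(0,\,400,\,1100)$, and costs
\[
(469+42t,\ \ 50-21t,\ \ 242+12t).
\]
So it is admissible with $y_\nul=0$. With $y_\act=(0,1,1)$ and $y_\pos=(1,0,1)$, the flux $F^\eps$ is feasible for $\A_\eps$ and has value $21+\eps$.

\emph{Solutions of $\A_\eps$.} Consider any $\eta>0$ and any feasible point of $\A_\eta$ of value less than $22$. Since $C_{1,\Cin}=0$, we have $u_1=0$ and $z_1=20$. Also $y_{2,\act}=y_{3,\act}=1$, since otherwise $z_2=2$ or $z_3=9$. As $u_2\le4<\theta_2$, constraint \eqref{eq:pos} forces $y_{2,\pos}=0$. The inlet constraints of enterprises 2 and 3 read $F_{1,2}+11F_{3,2}\le4$ and $F_{1,3}+2F_{2,3}\le11$. Therefore
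\begin{equation}\label{eq:lower}
F_{2,3}=v_2\ge2+\eta,\qquad z_3=10-F_{1,3}-F_{2,3}\ge F_{2,3}-1\ge1+\eta.
\end{equation}
Taking $\eta=\eps$ gives $\val(\A_\eps)=21+\eps$, and hence $\val(\A_0)=21$. At a solution, equality holds throughout \eqref{eq:lower} and $z_2=0$. The latter means $F_{1,2}+F_{3,2}=4$, which forces $F_{3,2}=0$. So every solution has flux $F^\eps$.

\emph{The deviation.} Any network carrying $F^\eps$ contains $(1,3)$ and $(2,3)$. The flux $F^{\eps/2}$ differs from $F^\eps$ only on these two connections, both controlled by enterprise 3. Since $F^{\eps/2}$ is admissible, this deviation is feasible in both models. It saves enterprise 3 exactly $6\eps$ cents, which proves the first assertion.

\emph{The designer's value.} Exclude enterprise 2 and let $F_{1,3}=10$ be the only nonzero flux. Then $z=(20,2,0)$, $L_3=1000$, and the costs are $(490,70,230)$. This pair is admissible, and it is an equilibrium on $E(F)$ by Lemma~\ref{lem:best}. Its value is $22$.

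Suppose an implementable pair had a smaller value. By Lemma~\ref{lem:code} and \eqref{eq:lower}, $F_{2,3}>0$ and $z_3>0$. Moreover $F_{1,0}\ge20-4-10>0$. If $F_{1,3}>0$, then $F_{1,3}<U_{1,3}$ in both models, and (b) gives $C_1\ge C_2$, which is false. So $F_{1,3}=0$ and $z_3\ge10-b_2=6$. The value is then at least $26$, a contradiction.
\end{proof}

The deviation above respects every physical constraint and every contract in the park. The only constraint of $\A_\eps$ that it violates is $v_2\ge a_2+\eps$. Hence \cite[Theorem 4]{ACS} would still fail if each enterprise had to respect the supplies and the contracts of all the others.

\subsection{Discussion of the original case study}

Consider the 15-enterprise design in \cite[Section 4.1 and Appendix A]{ACS}. Enterprise 3 has $b_3=100$ and $C_{3,\Cin}=50$, buys $17$ T/h of fresh water, and is supplied in part by enterprise 12, with $C_{12}=50$. The original model allows it to request all $100$ T/h from enterprise 12, which lowers its cost. So this design is not an equilibrium of that model.

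It does appear to be one in the supply-limited model. The active enterprises that buy fresh water are 3, 8, 12 and 14, and each has a tight inlet constraint. The last three have a single supplier. The only supplier of enterprise 3 with positive discharge is enterprise 7, which is also its most polluted one. Thus (b) holds on $E(F)$ to the precision of the printed table. This check uses rounded data and is not a proof.

\section{Conclusion and perspectives}\label{sec:end}

An active enterprise can deviate in two ways: it can stop receiving water, or it can receive more. The program $\A_\eps$ rules out a gain from the first, but not from the second. Once the second is prevented, by capacities or by constraints \eqref{eq:B1}--\eqref{eq:B3}, the reduction follows from Lemma~\ref{lem:best}.

The exchange argument relies on there being one pollutant, so that suppliers are ordered by concentration. With several pollutants, condition (b) would have to be replaced by general linear programming optimality conditions. We have not studied the computational performance of $\B_\eps$ on large parks.

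\end{document}
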